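\documentclass{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algorithmic}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Lap}{\mathsf{L}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{SWAN: A Multipurpose Forecasting Algorithm for\\ Cooperative Bandits with Infinitely Many Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
We consider a network of $m$ agents learning in a common stochastic environment. With finitely many actions, queues of stored rewards are known to let the network run any single-agent algorithm at an additive cost. Queues are of no use when actions are never repeated. We give a black-box reduction that needs no repetition. It feeds the single-agent algorithm \emph{forecasts}, made before the actions are played, and uses real feedback only to correct the forecasters. In Gaussian linear bandits, the forecasts have exactly the law of a real interaction, and the group regret exceeds the single-agent regret by a term independent of the horizon. For general smooth likelihoods, the group regret is at most $e^{\epsilon}$ times the single-agent regret plus a polylogarithmic term. This covers kernel, logistic, duelling and heavy-tailed bandits, and episodic reinforcement learning. Finally, we find the smoothness threshold for such simulation. For $\alpha$-H\"older means in dimension $d$, every algorithm can be sped up by the full factor $m$ if $\alpha > d/2$, while some cannot be sped up by more than $O(\sqrt{m})$ if $\alpha < d/2$.
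\end{abstract}

\section{Introduction}
Most algorithms for sequential decision-making assume that the outcome of one action is known before the next is chosen. This fails as soon as decisions are shared between several servers, sensors or laboratories. Many actions are then in progress at once, and their outcomes take time to cross the network. The usual response is to redesign and reanalyse each algorithm for each model.

\citet{Howson2024} showed that this is unnecessary for $k$-armed bandits. In their reduction, QuACK, a leader $v$ keeps a queue of rewards for each action and uses it to answer the requests of an arbitrary single-agent algorithm. The network then has the regret of that algorithm, plus $3\sum_{w} d_{vw}\sum_{a}\Delta_{a}$, where $d_{vw}$ is the graph distance and $\Delta_{a}$ is the gap of action $a$. However, a stored reward is useful only if the same action is requested again. In linear bandits or Bayesian optimisation this may never happen. Discretising the actions makes $k$ exponential in the dimension, as does treating each policy of a Markov decision process as an arm.

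We ask whether every sequential algorithm can still be run on a network when the actions are too numerous to queue. The next action may depend on the last outcome in an arbitrary way, so the leader has to supply that outcome before anyone has observed it. We show that, for smooth models, it can do so without noticeably changing the distribution of what the algorithm sees.

\subsection{Related Work}
\emph{Black-box reductions.} QuACK builds on queuing methods for delayed feedback \citep{Joulani2013, Mandel2015}, whose cost also grows with the number of actions. One can instead run independent copies of the algorithm \citep{Joulani2013}, but this gives up the benefit of cooperation. \citet{Yang2023} handle delays in general models, provided that the base algorithm works in few batches. We place no condition on the base algorithm.

\emph{Specialised algorithms.} There are efficient algorithms for distributed linear bandits \citep{Wang2020}, and for linear and kernel bandits with delays \citep{Howson2023, Vakili2023, Schlisselberg2026}. Parallel versions of optimism and Thompson Sampling have also been analysed \citep{Desautels2014, Kandasamy2018, Chan2021, Takeno2026}. In particular, \citet{Desautels2014} use an initial design to match a sequential regret bound up to a constant factor, and we borrow that design. These works bound the regret of particular methods. We reproduce the law of any method.

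\emph{Imputation.} The closest idea is to fill in pending outcomes with predictions, as in the kriging believer \citep{Ginsbourger2010} and its randomised version, for which \citet{Sugiura2026} prove Bayesian regret bounds. There, a prediction is replaced when the real outcome arrives. Our forecasts are permanent, and the base algorithm never sees a real outcome.

Several of our ingredients are classical. The Gaussian forecaster is a least-mean-squares filter with added noise. Its key property is an analogue of the output theorem for queues \citep{Burke1956}, and is related to the energy inequality of \citet{Hassibi1996}. The general forecaster uses an update like that of herding \citep{Welling2009}, a correction like that of the penalty method \citep{Ceperley1999}, and the backward heat series from unbiased estimation of functions of a normal mean \citep{Stefanski1989}.

\subsection{Contributions}
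\begin{itemize}
    \item We propose SWAN, a black-box reduction from multi-agent to single-agent learning that allows infinitely many actions.
    \item Theorem \ref{thm:gauss} treats Gaussian rewards. The simulation is exact for linear models, and its cost does not depend on the horizon. In effect, the dimension replaces the number of arms in the guarantee for QuACK.
    \item Theorem \ref{thm:general}, our main result, treats arbitrary feedback whose log-likelihood is locally linear in bounded features. The number of features does not enter the bound. To simulate $T$ steps, the environment need only be estimated beforehand to accuracy $1/\mathrm{polylog}(T)$, whereas sampling from a fixed estimate would require accuracy $1/\sqrt{T}$. Section \ref{sec:instances} applies this to a range of models.
    \item Theorem \ref{thm:lower} shows that some smoothness is necessary. Together with Corollary \ref{cor:kernel}, it places the threshold for a linear speed-up at $\alpha = d/2$.
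\end{itemize}

\section{Problem Setting}
Actions lie in a set $\A$ and feedback lies in a set $\X$. Both are standard Borel spaces, and all maps are measurable. The agents are the $m$ vertices of a known connected graph $G$. In each round $t \in \{1, \dots, n\}$, each agent $w$ plays an action $A_{t}^{w}$, observes feedback $X_{t}^{w}$ and sends messages to its neighbours. We keep the two assumptions of \citet{Howson2024}, now for general $\A$ and $\X$.

\begin{assumption}\label{ass:env}
There are unknown distributions $(P_{a})_{a \in \A}$ such that, given the past and the current actions, the $X_{t}^{w}$ are independent with laws $P_{A_{t}^{w}}$.
\end{assumption}

\begin{assumption}\label{ass:graph}
A message sent between agents $v \neq w$ in round $t$ is available at the start of round $t + d_{vw}$, where $d_{vw}$ is their distance in $G$.
\end{assumption}

These hold throughout. We fix a leader $v$, numbers $\epsilon \in (0, 1]$ and $\delta \in (0, 1/e]$, and write
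$$
    T = mn, \qquad W = 1 + 2\sum_{w = 1}^{m} d_{vw}.
$$
Note that $m - 1 \leq \sum_{w} d_{vw}$. Whenever we take $\delta = 1/T$, we assume $T \geq 3$.

\subsection{Measuring Performance}
Let $\Delta_{a} \in [0, \Delta_{\max}]$ be the sub-optimality gap of action $a$. A single-agent algorithm $\pi$ produces a \emph{transcript} $(a_{1}, x_{1}, a_{2}, x_{2}, \dots)$, whose law we denote by $\mathbb{P}_{\pi}$. The group regret and the single-agent regret are
$$
    R_{G}(n) = \E\left[\sum_{t = 1}^{n}\sum_{w = 1}^{m} \Delta_{A_{t}^{w}}\right],
    \qquad
    S_{\pi}(T) = \E_{\pi}\left[\sum_{i = 1}^{T} \Delta_{a_{i}}\right].
$$
One agent can imitate the whole network in $T$ steps, so $S_{\pi}(T)$ is the natural benchmark.

We aim for more than a regret bound. A protocol that produces a transcript with law $\mathbb{Q}$ is an \emph{$(\epsilon, \delta)$-simulation} of $\pi$ if
$$
    \mathbb{Q}(E) \leq e^{\epsilon}\,\mathbb{P}_{\pi}(E) + \delta
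$$
for every event $E$ on transcripts of that length. This bounds the total variation distance by $\epsilon + \delta$. The simulation is \emph{exact} if $\mathbb{Q} = \mathbb{P}_{\pi}$. Since $E$ may depend on the environment, a simulation also transfers guarantees on best-arm identification, confidence sets and stopping times.

\section{A Black-Box Reduction}
Our reduction is SWAN, for \emph{simulation with anticipated feedback on networks}. It replaces queues with forecasters. A \emph{forecaster} has a state $g$ and two operations. Given an action $a$, it draws a forecast $X \in \X$. Later, given real feedback $X' \sim P_{a}$, it moves to a new state $g'$, which is a function of $(g, a, X, X')$.

The network first plays a fixed list of $N$ actions, called the \emph{pilot}, from which the leader initialises $W$ forecasters. In each later round, the leader advances $\pi$ by $m$ steps, answering every request at once with a forecast. It then sends the $m$ requested actions to the $m$ agents. Algorithm \ref{alg:swan} gives the pseudo-code.

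\begin{algorithm}[t]\caption{SWAN}\label{alg:swan}
\begin{algorithmic}
    \STATE Input: leader $v$, single-agent algorithm $\pi$, pilot of $N$ actions
    \STATE Rounds $1, \dots, n_{0}$: play the pilot and send its feedback to $v$
    \STATE Leader: initialise the states $g_{1}, \dots, g_{W}$
    \FOR{$t \in \{n_{0} + 1, \dots, n\}$}
        \STATE \textbf{Leader}
        \STATE Pass each newly arrived feedback to the forecaster that is waiting for it
        \FOR{each agent $w$}
            \STATE Select $a$ with $\pi$
            \STATE Draw a forecast $x$ for $a$ from the next forecaster of $w$
            \STATE Update $\pi$ with $(a, x)$ and send $a$ to $w$
        \ENDFOR
        \STATE \textbf{Each agent $w$, including the leader}
        \IF{$t > n_{0} + d_{vw}$}
            \STATE Play the action issued to $w$ in round $t - d_{vw}$ and send the feedback to $v$
        \ELSE
            \STATE Play any action
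        \ENDIF
    \ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Message-Passing Protocol}\label{sec:protocol}
Messages follow shortest paths. Let $n_{0} = \lceil (N + \sum_{w} d_{vw})/m\rceil$. The plays of agent $w$ in rounds $1, \dots, n_{0} - d_{vw}$ are known to the leader by the start of round $n_{0} + 1$. There are at least $N$ such plays, and we assign the pilot to them.

The feedback for an action issued to $w \neq v$ in round $t$ returns at the start of round $t + 2d_{vw}$. The leader therefore keeps $2d_{vw}$ forecasters for $w$, used in rotation, and one for itself. This makes $W$ in total, and each is updated before it is used again.

The transcript has $m(n - n_{0}) \geq T - N - W$ steps when $n \geq n_{0}$. The number of plays that were not requested by $\pi$ is at most $mn_{0} + \sum_{w} d_{vw} \leq N + 2W$.

\subsection{Theoretical Analysis}
We first reduce the regret to the quality of the simulation.

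\begin{lemma}\label{lem:regret}
If SWAN is an $(\epsilon', \delta')$-simulation of $\pi$, where $\epsilon', \delta' \geq 0$, then
$$
    R_{G}(n) \leq e^{\epsilon'} S_{\pi}(mn) + (N + 2W + \delta' T)\,\Delta_{\max}.
$$
\end{lemma}
\begin{proof}
All but $N + 2W$ plays correspond to distinct steps of the transcript. The sum of the gaps along the transcript lies in $[0, T\Delta_{\max}]$, and its mean under $\mathbb{P}_{\pi}$ is at most $S_{\pi}(T)$. Apply the definition of a simulation to the event that this sum exceeds $y$, and integrate over $y$.
\end{proof}

Next, we reduce simulation to a property of a single step. Call a forecaster \emph{$\kappa$-stable} at a distribution $\gamma$ if, for every action $a$, drawing $g \sim \gamma$ and an independent $X' \sim P_{a}$ gives
$$
    \mathrm{Law}(X, g') \leq \kappa \cdot (P_{a} \otimes \gamma)
$$
as measures. When $\kappa = 1$, the forecast has the right law and the new state is independent of it. The distribution $\gamma$ may depend on the unknown environment, but the two operations may not.

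\begin{lemma}\label{lem:simulation}
Suppose that the forecaster is $\kappa$-stable at $\gamma = \Nor(\theta, \Sigma)$, and that the initial states are independent with law $\Nor(\theta_{0}, \Sigma)$. Let $\rho^{2} = W(\theta - \theta_{0})^{\top}\Sigma^{-1}(\theta - \theta_{0})$.
\begin{enumerate}
    \item[(i)] If $\kappa = 1$ and $\rho = 0$, then SWAN is an exact simulation.
    \item[(ii)] If $\kappa^{T} \leq e^{\epsilon/2}$ and $\rho^{2} \leq \epsilon^{2}/(16\ln(1/\delta))$, then SWAN is an $(\epsilon, \delta)$-simulation.
\end{enumerate}
\end{lemma}
\begin{proof}
Write the real feedback for step $i$ as a function of $a_{i}$ and an independent uniform variable. It affects only one forecaster, which is idle until the feedback arrives. The transcript is therefore unchanged if every update is applied immediately.

Suppose first that the states start from $\gamma^{\otimes W}$. We claim that, after $i$ steps, the joint law of the transcript and the states is at most $\kappa^{i}\,\mathbb{P}_{\pi} \otimes \gamma^{\otimes W}$. Under this product measure, the next action is independent of the states. By stability, one more step maps it to at most $\kappa$ times the corresponding product measure. Markov kernels preserve inequalities between measures, so the claim follows by induction. This proves (i).

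For (ii), we may assume $\rho > 0$. Under the actual initial law, its log-likelihood ratio to $\gamma^{\otimes W}$ is $\Nor(\rho^{2}/2, \rho^{2})$. Since $\rho^{2} \leq \epsilon/16$, this exceeds $\epsilon/2$ with probability at most $\exp(-(15\epsilon/32)^{2}/(2\rho^{2})) \leq \delta$. Hence $\mathbb{Q}(E) \leq e^{\epsilon/2}\kappa^{T}\,\mathbb{P}_{\pi}(E) + \delta$.
\end{proof}

Very small modelling errors are harmless, which lets us work with finitely many features.

\begin{lemma}\label{lem:robust}
Suppose that a protocol making at most $T$ plays is an $(\epsilon, \delta)$-simulation of at most $T$ steps in an environment $P'$. If $\mathrm{TV}(P_{a}, P'_{a}) \leq \delta/T$ for all $a$, then it is an $(\epsilon, 5\delta)$-simulation in $P$.
\end{lemma}
\begin{proof}
Coupling the feedback one play at a time shows that $\mathbb{Q}$ and $\mathbb{P}_{\pi}$ each move by at most $\delta$ in total variation. The additive error becomes at most $(2 + e^{\epsilon})\delta$.
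\end{proof}

It remains to construct stable forecasters.

\paragraph{Gaussian rewards.}
Let $P_{a} = \Nor(\ip{\theta}{\phi(a)}, 1)$ for a known map $\phi: \A \to \R^{D}$. Given a positive definite $\Sigma$ with $\phi(a)^{\top}\Sigma\phi(a) \leq 1$ for all $a$, use
\begin{equation}\label{eq:gauss}
    X \sim \Nor\left(\ip{g}{\phi(a)},\; 1 - \phi(a)^{\top}\Sigma\phi(a)\right),
    \qquad
    g' = g + \Sigma\phi(a)\,(X' - X).
\end{equation}

\begin{theorem}\label{thm:gauss}
Let the pilot $b_{1}, \dots, b_{N}$ and $\lambda \geq 0$ be such that $\Lambda = \lambda I + \sum_{i}\phi(b_{i})\phi(b_{i})^{\top}$ is invertible and
\begin{equation}\label{eq:leverage}
    \phi(a)^{\top}\Lambda^{-1}\phi(a) \leq 1/W \quad \text{for all } a \in \A.
\end{equation}
Then SWAN can be initialised so that the following hold for every $\pi$ and every $n$. If $\lambda = 0$, it is an exact simulation for every $\theta$. If $\lambda\|\theta\|^{2} \leq \epsilon^{2}/(16\ln(1/\delta))$, it is an $(\epsilon, \delta)$-simulation.
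\end{theorem}
\begin{proof}
Use \eqref{eq:gauss} with $\Sigma = W\Lambda^{-1}$. Fix $a$, write $u = \Sigma\phi(a)$, and let $g \sim \Nor(\theta, \Sigma)$. Then $X \sim P_{a}$ and $\mathrm{Cov}(g, X) = u$. So the Gaussian vector $g - uX$ is independent of $X$ and has covariance $\Sigma - uu^{\top}$. Adding $uX'$ restores the mean $\theta$ and the covariance $\Sigma$. The forecaster is thus $1$-stable at $\Nor(\theta, \Sigma)$.

Let $Y_{i}$ be the pilot rewards. Draw $\zeta_{0} \sim \Nor(0, I)$ and $\zeta_{1}, \dots, \zeta_{W} \sim \Nor(0, \Sigma)$ independently, and set
$$
    \hat\theta = \Lambda^{-1}\Big(\sum_{i}\phi(b_{i})Y_{i} + \sqrt{\lambda}\,\zeta_{0}\Big),
    \qquad
    g_{j} = \hat\theta + \zeta_{j} - \frac{1}{W}\sum_{l = 1}^{W}\zeta_{l}.
$$
Here $\hat\theta \sim \Nor(\theta_{0}, \Sigma/W)$ with $\theta_{0} = \theta - \lambda\Lambda^{-1}\theta$. The $g_{j}$ are jointly Gaussian with $\mathrm{Cov}(g_{j}, g_{l}) = 1\{j = l\}\Sigma$, so they are independent with law $\Nor(\theta_{0}, \Sigma)$. Finally, $\rho^{2} = \lambda^{2}\theta^{\top}\Lambda^{-1}\theta \leq \lambda\|\theta\|^{2}$, and Lemma \ref{lem:simulation} applies.
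\end{proof}

\paragraph{General feedback.}
Now let $h_{a}$ be known distributions on $\X$, and let $\phi: \A \times \X \to \R^{D}$ be a known map with $\|\phi\| \leq 1$. Define
$$
    Z_{a}(\theta) = \int e^{\ip{\theta}{\phi(a, x)}}\,h_{a}(dx),
    \qquad
    P_{a}^{\theta}(dx) = \frac{e^{\ip{\theta}{\phi(a, x)}}}{Z_{a}(\theta)}\,h_{a}(dx).
$$
The obvious forecast $X \sim P_{a}^{g}$ is biased by the noise in $g$, and the error accumulates over time. We remove it to high order by running the heat equation backwards. Let $\Lap$ be the Laplacian on $\R^{D}$. For an integer $J \geq 1$ and a step size $s$, put
\begin{align*}
    \psi_{a, s} &= \sum_{j = 0}^{J - 1}\frac{(-s/2)^{j}}{j!}\,\Lap^{j}\Big(\frac{1}{Z_{a}}\Big),\\
    \omega_{a, s}(x \mid g) &= \exp\Big(\ip{g}{\phi(a, x)} - \frac{s}{2}\|\phi(a, x)\|^{2}\Big)\,\psi_{a, s}\big(g - s\phi(a, x)\big),
\end{align*}
and $M_{a, s}(g) = \int\omega_{a, s}(x \mid g)\,h_{a}(dx)$. With $s = 1/(64J)$, the forecaster is
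\begin{equation}\label{eq:general}
    X \sim \frac{\omega_{a, s}(x \mid g)}{M_{a, s}(g)}\,h_{a}(dx),
    \qquad
    g' = g + s\big(\phi(a, X') - \phi(a, X)\big).
\end{equation}
The next lemma shows that this is well defined and that the normaliser is almost constant. Its bound does not depend on $D$.

\begin{lemma}\label{lem:normaliser}
For $s = 1/(64J)$, every $a \in \A$ and every $g \in \R^{D}$,
$$
    \psi_{a, s}(g) > 0 \qquad \text{and} \qquad |M_{a, s}(g) - 1| \leq 8 \cdot 2^{-J}.
$$
\end{lemma}
\begin{proof}
As a function of complex $s$, the quantity $M_{a, s}(g) - 1$ is bounded on a disc of radius $1/(32J)$ and vanishes to order $J$ at zero. The Schwarz lemma then gives the bound. Appendix \ref{app:normaliser} contains the full proof.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $\eta = 8 \cdot 2^{-J} < 1$. For every $\theta \in \R^{D}$, the forecaster \eqref{eq:general} is $\frac{1 + \eta}{1 - \eta}$-stable at $\Nor(\theta, sI)$ in the environment $P^{\theta}$.
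\end{lemma}
\begin{proof}
Drop $a$ and the subscript $s$. Let $\gamma$ be the density of $\Nor(\theta, sI)$, and let $p(x) = e^{\ip{\theta}{\phi(x)}}/Z(\theta)$. For $z = g - s\phi(x)$,
$$
    \gamma(g) = \gamma(z)\,e^{-\ip{z - \theta}{\phi(x)} - s\|\phi(x)\|^{2}/2},
    \qquad
    \omega(x \mid g) = \psi(z)\,e^{\ip{z}{\phi(x)} + s\|\phi(x)\|^{2}/2}.
$$
Multiplying gives $\gamma(g)\,\omega(x \mid g) = Z(\theta)\gamma(z)\psi(z)\,p(x)$. The update is chosen so that also $z = g' - s\phi(x')$. Applying the same identity to $(g', x')$, we obtain
$$
    \gamma(g)\,\omega(x \mid g)\,p(x') = \gamma(g')\,\omega(x' \mid g')\,p(x).
$$
The left side divided by $M(g)$ is the joint density of $(g, X, X')$. For fixed $(x, x')$, the map $g \mapsto g'$ is a translation. By Lemma \ref{lem:normaliser}, the density of $(g', X, X')$ is therefore at most the right side divided by $1 - \eta$. Integrating over $x'$ gives $\gamma(g')p(x)M(g')/(1 - \eta)$, and $M(g') \leq 1 + \eta$.
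\end{proof}

In applications, $h_{a}$ is a rough estimate of $P_{a}$ from the pilot. Set $J = \lceil\log_{2}(64T/\epsilon)\rceil$.

\begin{assumption}\label{ass:pilot}
From the pilot, the leader can compute distributions $h_{a}$ and features $\phi: \A \times \X \to \R^{D}$ with $\|\phi\| \leq 1$, for some finite $D$, such that the following holds with probability at least $1 - \delta$. There are $\theta \in \R^{D}$ and a function $c$ on $\A$ with
$$
    \sup_{a, x}\Big|\ln\frac{dP_{a}}{dh_{a}}(x) - \ip{\theta}{\phi(a, x)} - c(a)\Big| \leq \frac{\delta}{2T},
    \qquad
    \|\theta\|^{2} \leq \frac{\epsilon^{2}}{1024\,WJ\ln(1/\delta)}.
$$
\end{assumption}

Since $D$ is unrestricted, the first condition is met by keeping enough terms of a series. Only the second determines the size of the pilot.

\begin{theorem}\label{thm:general}
Under Assumption \ref{ass:pilot}, run SWAN with the forecaster \eqref{eq:general} and independent $\Nor(0, sI)$ initial states. Then it is an $(\epsilon, 6\delta)$-simulation of every single-agent algorithm $\pi$. In particular, for $\delta = 1/T$,
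$$
    R_{G}(n) \leq e^{\epsilon} S_{\pi}(mn) + (N + 2W + 6)\,\Delta_{\max}.
$$
\end{theorem}
\begin{proof}
Condition on a pilot for which the two inequalities hold, and suppose first that later feedback comes from $P^{\theta}$. We have $\eta = 8 \cdot 2^{-J} \leq \epsilon/(8T)$, so Lemma \ref{lem:stable} gives stability with $\kappa^{T} \leq e^{3\eta T} \leq e^{\epsilon/2}$. Also,
$$
    \rho^{2} = W\|\theta\|^{2}/s = 64\,WJ\|\theta\|^{2} \leq \frac{\epsilon^{2}}{16\ln(1/\delta)}.
$$
Lemma \ref{lem:simulation} gives an $(\epsilon, \delta)$-simulation in $P^{\theta}$. The first inequality of the assumption gives $dP_{a}/dP_{a}^{\theta} \geq e^{-\delta/T}$, and hence $\mathrm{TV}(P_{a}, P_{a}^{\theta}) \leq \delta/T$. Lemma \ref{lem:robust} now gives an $(\epsilon, 5\delta)$-simulation in $P$. The law $\mathbb{P}_{\pi}$ in $P$ does not depend on the pilot, so averaging over the pilot adds only its failure probability $\delta$. Lemma \ref{lem:regret} gives the regret bound.
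\end{proof}

As with QuACK, the graph enters only through $\sum_{w} d_{vw}$, so the bounds are best when the leader is a median of the graph.

\section{Instances of SWAN}\label{sec:instances}
For each model below, we only have to supply a pilot and features. Every corollary holds for all single-agent algorithms $\pi$ and all connected graphs.

\subsection{Linear Bandits}
Let $\A \subset \R^{d}$ be compact and span $\R^{d}$, and let $P_{a} = \Nor(\ip{\theta}{a}, 1)$.

\begin{corollary}\label{cor:linear}
With a pilot of $d(W + 1)$ plays, SWAN is an exact simulation, and
$$
    R_{G}(n) \leq S_{\pi}(mn) + (d + 2)(W + 1)\,\Delta_{\max}.
$$
\end{corollary}
\begin{proof}
We use a standard exchange argument \citep[see][]{Madan2019}. Choose $b_{1}, \dots, b_{N}$ to maximise $\det\Lambda$, with $\lambda = 0$. Fix $a$ and let $\ell = a^{\top}\Lambda^{-1}a$. Replacing $b_{i}$ by $a$ multiplies the determinant by
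$$
    (1 - b_{i}^{\top}\Lambda^{-1}b_{i})(1 + \ell) + (b_{i}^{\top}\Lambda^{-1}a)^{2} \leq 1.
$$
Summing over $i$ gives $(N - d)(1 + \ell) + \ell \leq N$, so $\ell \leq d/(N - d + 1) \leq 1/W$. Apply Theorem \ref{thm:gauss} and Lemma \ref{lem:regret}.
\end{proof}

For any bounded set of parameters, the minimax group regret therefore differs from the single-agent minimax regret by an amount that is bounded in $n$. The same holds for the Bayesian regret under any prior on that set. The optimal instance-dependent constant of \citet{Lattimore2017} is inherited too. Purpose-built elimination methods can have a smaller additive term, without the factor $d$ \citep{Schlisselberg2026}, but their bounds match the leading term only up to constant or logarithmic factors.

\subsection{Kernel and H\"older Bandits}
Let $\mathcal{K}$ be a continuous kernel on a compact metric space $\A$. Let $P_{a} = \Nor(f(a), 1)$, where $f$ has norm at most $B$ in the reproducing kernel Hilbert space of $\mathcal{K}$. Set
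$$
    \lambda = \frac{\epsilon^{2}}{16B^{2}\ln(1/\delta)},
    \qquad
    \Gamma_{N} = \max_{b_{1}, \dots, b_{N}}\ln\det\big(I + \lambda^{-1}[\mathcal{K}(b_{i}, b_{j})]_{i, j}\big).
$$

\begin{corollary}\label{cor:kernel}
There is an $N \geq 1$ with $N \geq 2W\Gamma_{N}$. For any such $N$ and every horizon, SWAN is an $(\epsilon, 5\delta)$-simulation with a pilot of $N$ plays.
\end{corollary}
\begin{proof}
Let $(e_{j})$ be an orthonormal basis of the space, and let $\phi = (e_{1}, \dots, e_{D})$. By Dini's theorem, $r_{D} = \sup_{a}\sum_{j > D}e_{j}(a)^{2}$ tends to zero. For every $D$,
$$
    \Gamma_{N} \leq D\ln\big(1 + N\max_{a}\mathcal{K}(a, a)/\lambda\big) + Nr_{D}/\lambda.
$$
Hence $\Gamma_{N} = o(N)$, which proves the first claim.

Now take $D$ so large that $B\sqrt{r_{D}} \leq \delta/T$. By Lemma \ref{lem:robust}, it suffices to treat $f = \ip{\theta}{\phi}$ with $\|\theta\| \leq B$. Let $\Lambda_{i}$ be the matrix formed from the first $i$ pilot actions, and let $\ell_{i} = \max_{a}\phi(a)^{\top}\Lambda_{i}^{-1}\phi(a)$. As in \citet{Desautels2014}, choose $b_{i + 1}$ to attain this maximum. The $\ell_{i}$ are non-increasing, so
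$$
    N\ln(1 + \ell_{N}) \leq \sum_{i = 0}^{N - 1}\ln(1 + \ell_{i}) = \ln\det(\Lambda_{N}/\lambda) \leq \Gamma_{N}.
$$
Thus $\ell_{N} \leq e^{1/(2W)} - 1 \leq 1/W$, and Theorem \ref{thm:gauss} applies.
\end{proof}

So any sequential method of Bayesian optimisation can be run in parallel after an initial design whose size does not depend on the budget. This includes methods for which no regret analysis is known.

Let $\mathcal{F}_{\alpha}$ be the unit ball of the H\"older space $C^{\alpha}([0, 1]^{d})$. If $d/2 < \beta < \alpha$, then $\mathcal{F}_{\alpha}$ is bounded in the Sobolev space $H^{\beta}$, which has a continuous reproducing kernel. Corollary \ref{cor:kernel} therefore covers $\mathcal{F}_{\alpha}$ for every $\alpha > d/2$.

Theorem \ref{thm:general} removes the need for a noise model. Suppose that the rewards have arbitrary distributions on $[0, 1]$. Following \citet{Agrawal2012}, replace each reward $X$ by a Bernoulli variable with mean $X$. This leaves the gaps unchanged.

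\begin{corollary}\label{cor:holder}
Let $\alpha > d/2$, and let the mean reward $f \in \mathcal{F}_{\alpha}$ take values in $[1/4, 3/4]$. With $S_{\pi}$ evaluated in the Bernoulli environment with mean $f$, SWAN guarantees
$$
    R_{G}(n) \leq e^{\epsilon} S_{\pi}(mn) + \mathrm{poly}(W, 1/\epsilon, \ln T),
$$
where the polynomial depends only on $\alpha$ and $d$.
\end{corollary}
\begin{proof}
Take $\delta = 1/T$ and $d/2 < \beta < \beta' < \alpha$. Play each point of a fine grid repeatedly, and choose an $\hat f$ in the same class that fits the averages. By Hoeffding's inequality, $\mathrm{poly}(1/r)\ln(1/\delta)$ plays give $\|f - \hat f\|_{\infty} \leq r$ with probability at least $1 - \delta$.

The function $u = \mathrm{logit}\,f - \mathrm{logit}\,\hat f$ is bounded in $C^{\alpha}$ and has $\|u\|_{\infty} = O(r)$. The interpolation inequality for H\"older norms gives $\|u\|_{H^{\beta}} = O(\|u\|_{C^{\beta'}}) = O(r^{1 - \beta'/\alpha})$. With $h_{a} = \mathrm{Bernoulli}(\hat f(a))$, the log-likelihood ratio is $x\,u(a) + c(a)$. Take the features $x\,(e_{1}(a), \dots, e_{D}(a))$ from the previous proof, rescaled to have norm at most one. Assumption \ref{ass:pilot} holds for large $D$ and some $r = 1/\mathrm{poly}(W, 1/\epsilon, \ln T)$.
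\end{proof}

\subsection{Logistic, Duelling, Heavy-Tailed and Private Bandits}
Suppose that $P_{a}$ has a positive density $p_{\vartheta}(x \mid a)$ with an unknown $\vartheta \in \Theta \subset \R^{d}$. Call the model \emph{regular} if there are constants $B, C, R > 0$ with the following two properties.
\begin{itemize}
    \item For all $\vartheta_{0} \in \Theta$, $a$ and $x$, the map $u \mapsto \ln(p_{\vartheta_{0} + u}(x \mid a)/p_{\vartheta_{0}}(x \mid a))$ has a holomorphic extension to $\{u \in \mathbb{C}^{d}: \max_{i}|u_{i}| < R\}$ that is bounded by $B$.
    \item For all $\delta \leq 1/e$ and $N \geq C\ln(1/\delta)$, some pilot of $N$ plays gives $\hat\vartheta \in \Theta$ with $\|\hat\vartheta - \vartheta\|^{2} \leq C\ln(1/\delta)/N$ with probability at least $1 - \delta$.
\end{itemize}

\begin{corollary}\label{cor:regular}
In every regular model, SWAN guarantees
$$
    R_{G}(n) \leq e^{\epsilon} S_{\pi}(mn) + O\left(\frac{W\ln^{3}(T/\epsilon)}{\epsilon^{2}}\right)\Delta_{\max},
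$$
where the implied constant depends only on $B$, $C$ and $R$.
\end{corollary}
\begin{proof}
Let $h_{a}$ have density $p_{\hat\vartheta}(\cdot \mid a)$, and let $z = (\vartheta - \hat\vartheta)/R$. When $\|z\|^{2} \leq 1/2$, the log-likelihood ratio is a power series $\sum_{k \neq 0}c_{k}(a, x)z^{k}$ over multi-indices $k$. The leader knows its coefficients, and Parseval's identity gives $\sum_{k}|c_{k}|^{2} \leq B^{2}$.

Keep the terms of degree at most $K$, and set $\phi_{k} = \mathrm{Re}\,c_{k}/B$ and $\theta_{k} = Bz^{k}$. Since $\sum_{|k| = j}z^{2k} \leq \|z\|^{2j}$, we have $\|\theta\|^{2} \leq 2B^{2}\|z\|^{2}$, and the omitted terms total at most $B\,2^{-K/2}$. With $\delta = 1/T$, Assumption \ref{ass:pilot} holds for large $K$ and $N = O(WJ\epsilon^{-2}\ln^{2}T)$.
\end{proof}

Letting $\epsilon$ tend to zero slowly gives $R_{G}(n) \leq (1 + o(1))S_{\pi}(mn)$ whenever $S_{\pi}(T)/(W\ln^{3}T) \to \infty$.

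For examples, let $\Theta$ be compact, let $\A \subset \R^{d}$ be compact and spanning, and write $\mu = \ip{a}{\vartheta}$. The following models are regular:
\begin{itemize}
    \item logistic bandits, where $X \in \{0, 1\}$ has mean $1/(1 + e^{-\mu})$;
    \item Bradley--Terry duelling bandits, which are logistic with $a$ the difference of two items;
    \item either of these with non-trivial randomised response, which gives local differential privacy;
    \item heavy-tailed linear bandits, where $X - \mu$ has a Student distribution with a known number $\nu > 1$ of degrees of freedom.
\end{itemize}
In each case, shifting $\mu$ by a small complex $y$ multiplies the density by a holomorphic factor that is uniformly close to one. For Student noise, this factor is a power of $1 + (y^{2} - 2y(x - \mu))/(\nu + (x - \mu)^{2})$. This gives the first property. For the second, $\mathbb{P}(X > 0)$ is a known function of $\mu$ with a positive continuous derivative. It suffices to play a basis repeatedly, invert this function at the empirical frequencies and project onto $\Theta$.

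\subsection{Episodic Reinforcement Learning}
Consider a Markov decision process with horizon $H$, a fixed initial state, and finitely many states, controls and reward values. An action is now a policy, and its feedback is a whole trajectory. A \emph{transition} consists of a stage, state, control, reward and next state. Suppose that, under the uniformly random policy, each transition occurs with probability either zero or at least $p$. Every finite process has such a $p > 0$, and we assume that it is known.

\begin{corollary}\label{cor:rl}
For every episodic reinforcement learning algorithm $\pi$, SWAN guarantees
$$
    R_{G}(n) \leq e^{\epsilon} S_{\pi}(mn) + O\left(\frac{H^{2}W}{p^{2}\epsilon^{2}}\ln^{3}\frac{HT}{p\epsilon}\right)\Delta_{\max}.
$$
\end{corollary}
\begin{proof}
Take $\delta = 1/T$ and play the uniformly random policy $N$ times. Let $h_{a}$ be the law of the trajectory of policy $a$ in the empirical model. At most $H/p$ transitions can occur under the uniformly random policy, and no other transition can occur under any policy.

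Let $r^{2} = 3\ln(2H/(p\delta))/(pN)$, with $N$ large enough that $r \leq 1/2$. By Chernoff's bound, with probability at least $1 - \delta$, every transition has a frequency within a factor $1 \pm r$ of its probability. The true and empirical models then allow the same trajectories. For each possible transition, the log-ratio of its conditional probabilities in the two models is at most $3r$ in absolute value.

The log-likelihood ratio of a trajectory is the sum of these log-ratios, because the policy terms cancel. Let $\phi$ be the indicator vector of its transitions divided by $\sqrt{H}$. The ratio then equals $\ip{\theta}{\phi}$ with $\|\theta\|^{2} \leq 9H^{2}r^{2}/p$. Assumption \ref{ass:pilot} holds for $N$ of the stated order.
\end{proof}

\section{Limits of Simulation}
Consider Gaussian rewards with unit variance and mean in $\mathcal{F}_{\alpha}$. If $\alpha > d/2$, Corollary \ref{cor:kernel} simulates $T$ steps of any algorithm, to any fixed accuracy, in $T/m + O(1)$ rounds on any fixed connected graph. Below this threshold, no protocol comes close. In this section, $T$ is the length of the transcript and is no longer tied to $n$.

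\begin{theorem}\label{thm:lower}
There is a universal constant $C$ with the following property. Let $0 < \alpha < d/2$ and $m \geq 1$. For all sufficiently large $T$, there is a deterministic algorithm $\pi$ such that, if an $n$-round protocol with $m$ agents outputs a $T$-step transcript with $\mathrm{TV}(\mathbb{Q}, \mathbb{P}_{\pi}) \leq 1/2$ for every $f \in \mathcal{F}_{\alpha}$, then
$$
    n \geq \frac{T}{C\sqrt{m}}.
$$
This holds even if the agents know $\pi$ and share all observations after every round.
\end{theorem}
\begin{proof}
The mean is a sum of small bumps with random signs. The algorithm walks down a binary tree whose nodes are labelled by bumps, turning according to the sign of each reward. Its turns are correlated with the signs of the bumps it visits. A round of $m$ simultaneous plays can create only $O(\sqrt{m})$ times as much correlation as a single step. Appendix \ref{app:lower} contains the full proof.
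\end{proof}

The same threshold governs the asymptotic equivalence of non-parametric regression and white noise \citep{Brown1996, Reiss2008}. Theorem \ref{thm:lower} concerns simulation. It does not prevent a specialised algorithm from having small group regret on rough classes.

\section{Conclusion}
Black-box cooperation does not require a finite set of actions. In smooth models, a leader can supply outcomes before they are observed, and later feedback keeps the resulting transcript close in law to a real one. Guarantees for a single agent then pass to the network with their leading constants essentially intact. For Gaussian rewards with H\"older means, a linear speed-up is always possible above $\alpha = d/2$ and can fail below it.

We have not settled the case $\alpha = d/2$, and we do not claim that the additive terms are optimal. The Gaussian forecaster takes $O(D^{2})$ operations per step, but our analysis of the general forecaster is purely statistical. Implementing it efficiently in large models is a natural next problem.

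\appendix
\section{Missing Proofs}
Section \ref{app:normaliser} bounds the normaliser of the general forecaster. Section \ref{app:lower} proves the lower bound.

\subsection{Proof of Lemma \ref{lem:normaliser}}\label{app:normaliser}
Fix $a$ and $g \in \R^{D}$, drop $a$ from the notation, and write $F = 1/Z$. Extend $\ip{\cdot}{\cdot}$ bilinearly to $\mathbb{C}^{D}$, so that $|\ip{u}{\phi(x)}| \leq \|u\|$.

\paragraph{Derivatives of $F$.}
We have
$$
    \frac{Z(g + u)}{Z(g)} = 1 + \sum_{k \geq 1}\frac{1}{k!}\int\ip{u}{\phi(x)}^{k}\,P^{g}(dx).
$$
For $\|u\| < \ln 2$, expand the reciprocal as a geometric series. The part of $Z(g)F(g + u)$ that has degree $k$ in $u$ is an integral of products $\ip{u}{\phi(x_{1})}\cdots\ip{u}{\phi(x_{k})}$ against a signed measure. The total variation norm of this measure is at most $c_{k}$, where
$$
    b(t) = \sum_{k \geq 0}c_{k}t^{k} = \sum_{l \geq 0}(e^{t} - 1)^{l} = \frac{1}{2 - e^{t}}.
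$$
The Laplacian maps such a product to a sum of $k(k - 1)$ products of $k - 2$ factors. Each has a coefficient $\ip{\phi(x_{i})}{\phi(x_{l})} \in [-1, 1]$. Iterating,
$$
    |Z(g)\,\Lap^{j}F(g + u)| \leq b^{(2j)}(\|u\|).
$$
On the complex disc $|t| \leq 1/2$ we have $|b(t)| \leq b(1/2) < 3$. Cauchy's estimate therefore gives
\begin{equation}\label{eq:cauchy}
    |Z(g)\,\Lap^{j}F(g)| \leq 3\,(2j)!\,4^{j},
    \qquad
    |Z(g)\,\Lap^{j}F(g + u)| \leq 3\,(2j)!\,16^{j} \quad \text{for } \|u\| \leq \tfrac{1}{4}.
\end{equation}

\paragraph{Positivity and boundedness.}
Let $s_{0} = 1/(32J)$, and note that $(2j)!/j! \leq (2j)^{j}$. For $0 \leq s \leq s_{0}$, the first bound in \eqref{eq:cauchy} gives
$$
    Z(g)\,\psi_{s}(g) \geq 1 - 3\sum_{j = 1}^{J - 1}(4js)^{j} \geq 1 - 3\sum_{j \geq 1}8^{-j} > 0.
$$
For complex $s$ with $|s| \leq s_{0}$, the second gives
$$
    |Z(g)\,\psi_{s}(g - s\phi(x))| \leq 3\sum_{j = 0}^{J - 1}(16j|s|)^{j} \leq 6.
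$$
Since $\int e^{\ip{g}{\phi}}\,dh = Z(g)$, the function $s \mapsto M_{s}(g)$ is holomorphic on this disc, and $|M_{s}(g)| \leq 6e^{s_{0}/2} \leq 7$.

\paragraph{Order of vanishing.}
Fix $x$, write $\phi = \phi(x)$, and let $\partial = \ip{\phi}{\nabla}$. As formal power series in $s$, translation by $-s\phi$ is $e^{-s\partial}$, and $\psi_{s}$ equals $e^{-s\Lap/2}F$ modulo $s^{J}$. The operators $\partial$ and $\Lap$ commute. The product rule gives
$$
    \Lap\big(e^{\ip{\cdot}{\phi}}U\big) = e^{\ip{\cdot}{\phi}}\big(\|\phi\|^{2} + 2\partial + \Lap\big)U
$$
for every smooth $U$. Hence, modulo $s^{J}$,
$$
    \omega_{s}(x \mid g)
    \equiv e^{\ip{g}{\phi}}\Big[e^{-s(\|\phi\|^{2} + 2\partial + \Lap)/2}F\Big](g)
    = \Big[e^{-s\Lap/2}\big(e^{\ip{\cdot}{\phi}}F\big)\Big](g).
$$
Integrate the first $J$ coefficients against $h(dx)$. The integrands are holomorphic and locally bounded, uniformly in $x$, so differentiation and integration commute. As $\int e^{\ip{\cdot}{\phi(x)}}F\,h(dx) = ZF = 1$, we obtain $M_{s}(g) \equiv 1$ modulo $s^{J}$.

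Thus $M_{s}(g) - 1$ has a zero of order at least $J$ at the origin, and is bounded by $8$ for $|s| \leq s_{0}$. The Schwarz lemma gives $|M_{s}(g) - 1| \leq 8(|s|/s_{0})^{J}$. Taking $s = s_{0}/2$ completes the proof.

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We may assume $n \leq T$. Limits are taken as $T \to \infty$ with $m$, $\alpha$ and $d$ fixed, and are uniform over protocols. Put
$$
    \eta = \frac{1}{10^{4}m}, \qquad L = \frac{m + 1}{\eta} + 1.
$$

\paragraph{The environments.}
Choose $1 < \chi < d/(2\alpha)$ and let $q = \lceil T^{\chi/d}\rceil$. Divide $[0, 1]^{d}$ into $K = q^{d}$ equal cells. Take a smooth bump with values in $[0, 1]$, supported inside the unit cube and equal to one at its centre. Let $B_{j}$ be its rescaled copy on cell $j$. For a small constant $c > 0$ and $\tau = cq^{-\alpha}$, all the functions
$$
    f_{\sigma} = \tau\sum_{j = 1}^{K}\sigma_{j}B_{j}, \qquad \sigma \in \{-1, 1\}^{K},
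$$
belong to $\mathcal{F}_{\alpha}$. The choice of $\chi$ gives
\begin{equation}\label{eq:scales}
    K/T \to \infty, \qquad \tau \to 0, \qquad \tau^{2}T \to \infty.
\end{equation}
We draw $\sigma$ uniformly at random.

\paragraph{The algorithm.}
Consider the complete binary tree of depth $T$, in which the two edges below each node carry the signs $-1$ and $1$. From now on, a \emph{node} means a non-leaf vertex. A root-to-leaf \emph{path} $\mathcal{P}$ has $T$ nodes, and we write $y_{u}$ for the sign of the edge it takes at $u \in \mathcal{P}$. A \emph{subtree} is a set of nodes that contains the ancestors of its members.

Give each node $u$ a label $\ell(u) \in \{1, \dots, K\}$. The number of \emph{repeats} in a set of nodes is its size minus its number of distinct labels. We can choose the labels so that
\begin{equation}\label{eq:repeats}
    \text{every subtree with at most $LT$ nodes has at most $\eta T$ repeats.}
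\end{equation}
To see this, choose them independently and uniformly. There are at most $4^{LT + 1}$ such subtrees, by the Catalan bound. In each, a node repeats an earlier label with conditional probability at most $LT/K$. So \eqref{eq:repeats} fails with probability at most $4^{LT + 1}\,2^{LT}(LT/K)^{\eta T}$, which tends to zero by \eqref{eq:scales}.

The algorithm $\pi$ starts at the root. At node $u$, it plays the centre of cell $\ell(u)$ and follows the edge given by the sign of the reward. The signs of the rewards in any transcript define a path in this way. Call a node of a path \emph{fresh} if its label has not appeared earlier on that path.

\paragraph{What a protocol can gain from noise.}
Fix a protocol. Let its $i$-th play fall in cell $j_{i}$, where the bump has height $\beta_{i} \in [0, 1]$. The reward is $\tau\sigma_{j_{i}}\beta_{i} + \xi_{i}$ with $\xi_{i} \sim \Nor(0, 1)$. Define $S_{j} = \sum_{i: j_{i} = j}\beta_{i}\xi_{i}$. Each action is chosen before its noise is drawn, so $\E\sum_{j}S_{j}^{2} \leq mn$.

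\begin{lemma}\label{lem:gain}
For a universal constant $C_{0}$,
$$
    \E\max_{\mathcal{P}}\Big|\sum_{u \in \mathcal{P}\text{ fresh}}y_{u}S_{\ell(u)}\Big| \leq C_{0}\,n\sqrt{m} + \frac{T}{25}.
$$
\end{lemma}
\begin{proof}
Each label appears at many nodes. We attribute each play to at most one node, before seeing its noise, and show that little is lost by doing so.

\emph{The core.} We grow subtrees $\emptyset = \mathcal{C}_{0} \subseteq \mathcal{C}_{1} \subseteq \dots \subseteq \mathcal{C}_{n}$. Once the actions of round $t$ are chosen, \emph{mark} every node whose cell is played in some round up to and including $t$. A \emph{branch} is a non-empty downward chain of nodes outside the current core, starting at the root or at a child of a core node. While some branch has at least an $\eta$ fraction of its nodes marked, add the first such branch, in a fixed order, to the core. Call the result $\mathcal{C}_{t}$.

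At least an $\eta$ fraction of the core is always marked. We claim that its size never exceeds $(m + 1)T/\eta$. If this holds before a branch is added, then the size afterwards is at most $LT$. The marked nodes have at most $mn$ distinct labels, so by \eqref{eq:repeats} the new core has at most $mn + \eta T \leq (m + 1)T$ marked nodes. The claim follows by induction. In particular, \eqref{eq:repeats} applies to $\mathcal{C}_{n}$.

Assign each play $i$ of round $t$ to the first node $u_{i} \in \mathcal{C}_{t}$ with label $j_{i}$, if there is one. Let $S'_{u}$ be the sum of $\beta_{i}\xi_{i}$ over the plays assigned to $u$. The assignment precedes the noise, so $\E\sum_{u}(S'_{u})^{2} \leq mn$.

\emph{The assigned plays.} For any vertices $z_{1}, \dots, z_{m}$, the sets $\{i: \mathcal{P}\text{ passes through }z_{i}\}$ form a class of VC dimension at most one. Indeed, if two vertices lie on a common path, then every path through the deeper one passes through the other. Such a class has $L^{2}$ covering numbers at most $(2/r)^{O(1)}$ at radius $r$. Dudley's inequality then bounds the expected supremum of $|\sum_{i \in I}\beta_{i}\xi_{i}|$, over sets $I$ in the class, by a universal constant times $\sqrt{m}$ \citep[Theorems 8.1.3 and 8.3.18]{Vershynin2018}.

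The contribution of one round to $\sum_{u \in \mathcal{P}}y_{u}S'_{u}$ is a difference of two such sums, where $z_{i}$ is the positive or the negative child of $u_{i}$. Conditioning on the past and summing over the rounds gives
\begin{equation}\label{eq:assigned}
    \E\max_{\mathcal{P}}\Big|\sum_{u \in \mathcal{P}}y_{u}S'_{u}\Big| \leq C_{0}\,n\sqrt{m}.
\end{equation}

\emph{The remaining plays.} Fix a path $\mathcal{P}$. Call $u \in \mathcal{P}$ \emph{bad} if at least one of the following holds:
\begin{enumerate}
    \item[(a)] $u$ is not fresh;
    \item[(b)] $u \in \mathcal{C}_{n}$, and another node of $\mathcal{C}_{n}$ has the same label;
    \item[(c)] for some $t$, the node $u$ is marked by round $t$ but $u \notin \mathcal{C}_{t}$.
\end{enumerate}
By \eqref{eq:repeats}, at most $\eta T$ nodes satisfy (a) and at most $2\eta T$ satisfy (b). For (c), note that $\mathcal{P} \cap \mathcal{C}_{t}$ is an initial segment of $\mathcal{P}$. Let $p_{t}$ be its length, and set $p_{n + 1} = T$. None of the first $p_{1}$ nodes satisfies (c). For $1 \leq t \leq n$, a node at a position in $(p_{t}, p_{t + 1}]$ satisfies (c) only if it is marked by round $t$. If non-empty, these positions form a branch of $\mathcal{C}_{t}$ that was not added, so less than an $\eta$ fraction of them are marked by round $t$. Hence at most $\eta T$ nodes satisfy (c), and at most $4\eta T$ are bad.

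If $u$ is not bad, then it is fresh and every play in cell $\ell(u)$ is assigned to it, so $S_{\ell(u)} = S'_{u}$. Fresh nodes have distinct labels. By the Cauchy--Schwarz inequality,
$$
    \Big|\sum_{u \in \mathcal{P}\text{ fresh}}y_{u}S_{\ell(u)} - \sum_{u \in \mathcal{P}}y_{u}S'_{u}\Big|
    \leq \sqrt{4\eta T}\,\big(\|S\|_{2} + \|S'\|_{2}\big).
$$
The right side does not depend on $\mathcal{P}$, and its mean is at most $4T\sqrt{\eta m} = T/25$. Adding \eqref{eq:assigned} proves the lemma.
\end{proof}

\paragraph{The test.}
For a transcript with path $\mathcal{P}$, define its score as
$$
    V = \sum_{u \in \mathcal{P}\text{ fresh}}y_{u}\sigma_{\ell(u)}.
$$
In a real run of $\pi$ with a fixed $\sigma$, each term has conditional mean $\mathbb{P}(|\xi| \leq \tau) \geq \tau/2$, where $\xi \sim \Nor(0, 1)$. Every path has at least $T/2$ fresh nodes by \eqref{eq:repeats}. So $V$ is at least $\tau T/4$ plus a centred martingale with variance at most $T$. By Chebyshev's inequality and \eqref{eq:scales}, $V \geq \tau T/5$ with probability $1 - o(1)$, uniformly in $\sigma$. The output of the protocol must therefore satisfy $V \geq \tau T/5$ with probability at least $1/2 - o(1)$.

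Now condition on the observations and internal randomness of the protocol. These determine its output. By Bayes' rule, the signs $\sigma_{j}$ are conditionally independent with means $\tanh(\tau Y_{j})$, where
$$
    Y_{j} = \sum_{i: j_{i} = j}\beta_{i}\,(\tau\sigma_{j}\beta_{i} + \xi_{i}) = S_{j} + \tau\sigma_{j}\sum_{i: j_{i} = j}\beta_{i}^{2}.
$$
Hence $V$ has conditional mean $\bar V = \sum_{u\text{ fresh}}y_{u}\tanh(\tau Y_{\ell(u)})$ and conditional variance at most $T$. By Chebyshev's inequality again, $\bar V \geq \tau T/6$ with probability at least $1/2 - o(1)$. Thus
\begin{equation}\label{eq:needed}
    \E|\bar V| \geq \big(\tfrac{1}{12} - o(1)\big)\,\tau T.
\end{equation}

On the other hand, $\tanh$ is $1$-Lipschitz and $|\tanh x - x| \leq x^{2}$. Therefore
$$
    \E\sum_{j}|\tanh(\tau Y_{j}) - \tau S_{j}| \leq \tau^{2}mn + \tau^{2}\,\E\sum_{j}S_{j}^{2} \leq 2\tau^{2}mT = o(\tau T).
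$$
Lemma \ref{lem:gain} now gives $\E|\bar V| \leq \tau\,(C_{0}\,n\sqrt{m} + T/25 + o(T))$. Comparing this with \eqref{eq:needed} shows that $C_{0}\,n\sqrt{m} \geq T/25$ for all large $T$. The theorem follows with $C = \max\{1, 25C_{0}\}$.

\end{document}
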